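# An elementary proof of the limit law for shallow loops in planar Gaussian kernel density estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren (2026) determined the limit law of the longest degree-one persistence bar of a fixed-bandwidth planar Gaussian kernel density estimator, and the limiting probability that a positive bar exists. The sample comes from a Gaussian-difference density whose parameter is displaced by $sn^{-1/3}$, with $s$ fixed, from the value at which a hole opens. This paper gives a short, self-contained proof of that theorem, including the reduction of the full-plane persistence module to a fixed disk. There are two main ingredients. First, a function on a disk with negative fourth derivative along every line has one positive bar if it has an interior local minimum, and none otherwise. Second, one Gaussian-weighted first-moment bound controls the sampling error on the whole plane. The proof uses no Morse theory, Alexander duality, o-minimal geometry, exponential concentration inequality, or diagonal construction. It also proves Ren's second limit theorem, for centrally symmetric angular 4-designs with Gaussian observation error.

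**Keywords:** Persistent homology, kernel density estimation, local asymptotics, limit distributions, Nehari manifold

**MSC Classification:** 62G07, 62G20, 55N31, 60F05

## Introduction

When a smoothed density is about to develop a crater, its profile at the center is flat to fourth order. Sampling tilts this profile by a random linear function. The tilt may lower the rim of the crater or destroy the crater altogether. Ren (2026) described this competition exactly, in terms of the degree-one persistent homology of the superlevel sets of a Gaussian kernel density estimator.

A Taylor expansion suggests the answer. The difficulty is that uniform approximation cannot rule out very short bars, near the origin or far out in the tails, and one such bar would change the event that a loop exists. This paper excludes them by two sign conditions: one on a fourth derivative near the origin, and one on the radial derivative everywhere else.

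**Main results and contributions.**

Fix the bandwidth, take either of the sampling families of Sections 1 and 6, and displace its parameter from the critical value by $sn^{-1/3}$, with $s$ fixed. Let $L_n$ be the length of the longest $H_1$ bar. For explicit constants $a,b,\sigma>0$, Ren's theorems give

$$n^{2/3}L_n\Rightarrow\Psi_s(G),\qquad \Pr(L_n>0)\longrightarrow 1-\exp\Big\{-\frac{4a^3\max(s,0)^3}{27b\sigma^2}\Big\}.$$

Here $G\sim N(0,\sigma^2I_2)$, and $\Psi_s(g)$ is the bar length of $as|u|^2-b|u|^4+g\cdot u$. They also state that, with probability tending to one, the module is carried by a fixed disk and has at most one positive bar. Theorems 2.1 and 6.1 below contain all of these assertions. The contribution is the proof, which makes three simplifications.

1. **The loop is constructed directly.** A negative fourth derivative forces the estimator to be unimodal on every ray from a local minimum. The maxima on these rays form a circle, and moving along the rays computes the whole module. No saddle of the estimator has to be located, continued from the limit, or paired.

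2. **One random variable controls all the errors.** A weighted norm $K_n$ has bounded expectation. On the event $\{K_n\le\log n\}$, the local approximation and the radial decrease of the estimator are deterministic calculations. This replaces separate estimates on compact sets and two annuli, Bernstein's inequality on a net, and a diagonal choice of events.

3. **No tilt is excluded.** The classification holds at zero tilt and at the threshold where the bar vanishes. The lower bound for $\Pr(L_n>0)$ then follows from the length limit, and the upper bound from the second-derivative test.

The proof also shows that $n^{2/3}L_n$ is within $O_P(n^{-1/6})$ of $\Psi_s$ evaluated at the normalized empirical gradient.

**Related work.**

The limit theorems, the models, and the scaling are due to Ren (2026), whose proof is the only earlier one I know. Several elementary steps are taken from that paper and proved again here:

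- the radial retraction, and the decrease of all kernels beyond the sample;
- the Taylor decomposition of the rescaled estimator;
- the use of the circle through the saddle of the limiting quartic as a barrier;
- the population calculations, including the moment series for angular designs.

Lemma 3.1 is the longest-bar case of the stability theorem of Cohen-Steiner, Edelsbrunner and Harer (2007), with the direct proof also used by Ren. No result of Ren's paper is assumed.

The circle of raywise maxima is a finite-dimensional version of the Nehari manifold (Nehari 1960). Its identification with the unit sphere and the associated minimax level are standard in the calculus of variations; see Szulkin and Weth (2010). The observation made here is that the quartic degeneracy itself supplies the required unimodality, and that the construction then yields the persistence module.

Goldfeld et al. (2020, proof of Proposition 1) integrate the pointwise variance of a Gaussian-smoothed empirical measure against a growing Gaussian weight. Lemma 4.1 combines this device with a Sobolev-type inequality, of the kind used on compact sets by Ren (2026, Lemma A.1). The absence of spurious homology in Gaussian tails has a counterpart for Čech complexes in Adler, Bobrowski and Weinberger (2014).

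Sections 1–2 state the model and the theorem. Section 3 contains the topology, Section 4 the estimates, and Section 5 the proof. Section 6 covers angular designs, and Section 7 comments on the method. Appendix A checks the population formulas.

## 1 Model and conventions

Write $\phi_v(x)=(2\pi v)^{-1}e^{-|x|^2/(2v)}$ for $x\in\mathbb R^2$. Fix $q\in(0,1)$, $s\in\mathbb R$, and a kernel variance $H>0$ with $H^2<q$. Put

$$v=1+H,\qquad v_2=q+H,\qquad \varepsilon_*=\frac{v_2^2}{qv^2},\qquad \varepsilon_n=\varepsilon_*+sn^{-1/3}.$$

Since $qv^2-v_2^2=(1-q)(q-H^2)>0$, we have $\varepsilon_n\in(0,1)$ for large $n$. Only large $n$ are considered. Let $X_{n1},\dots,X_{nn}$ be independent with density $(\phi_1-\varepsilon_nq\phi_q)/(1-q\varepsilon_n)$, and set

$$\widehat f_n(x)=\frac1n\sum_{i=1}^n\phi_H(x-X_{ni}),\qquad \bar f_n=\mathbb E\widehat f_n,\qquad Z_n=\widehat f_n-\bar f_n.$$

The normalized gradient and the rescaled field are

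$$G_n=\sqrt n\,\nabla\widehat f_n(0),\qquad F_n(u)=n^{2/3}\{\widehat f_n(n^{-1/6}u)-\widehat f_n(0)\}.$$

The constants of the limit are $U=as$ and

$$a=\frac{q}{4\pi v_2^2(1-q\varepsilon_*)},\qquad b=\frac{1-q}{16\pi v^3v_2(1-q\varepsilon_*)},\qquad \sigma^2=\frac{(H+2)^{-2}-\varepsilon_*q^2(H+2q)^{-2}}{4\pi^2H^2(1-q\varepsilon_*)}.$$

Let $D_R$ be the closed disk of radius $R$ about the origin. Write $\partial_r$ for the radial derivative and $\partial_\omega$ for the derivative along a unit vector $\omega$. The norm $\|f\|_{C^4(D)}$ is the supremum of $|\partial_\omega^\ell f(x)|$ over $x\in D$, $|\omega|=1$, and $0\le\ell\le4$. Constants $C$ depend only on the fixed parameters. Local minima need not be strict.

The proof uses four properties of the sampling law, which Appendix A.1 verifies by direct calculation.

**(P1)** The degree-four Taylor polynomial of $\bar f_n$ at the origin is $\bar f_n(0)+n^{-1/3}U_n|x|^2-b_n|x|^4$, where $U_n=U+O(n^{-1/3})$ and $b_n=b+O(n^{-1/3})$.

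**(P2)** There are constants $c_0,R_0>0$ such that

$$\partial_r\bar f_n(x)\le-c_0\min(|x|^3,1)\,e^{-|x|^2/(2v)}\qquad\text{for }|x|\ge R_0n^{-1/6}.$$

**(P3)** With $\tau=v-3H/4$, we have $\mathbb E\,e^{|X_{n1}|^2/(2\tau)}\le C$.

**(P4)** The covariance matrix of $\nabla\phi_H(-X_{n1})$ tends to $\sigma^2I_2$, and $\sigma^2>0$.

Homology is singular homology over a fixed field $k$. For a function $f$ on a set $D$, put $A_c=A_c(f)=\{x\in D:f(x)\ge c\}$. The *module of $f$ on $D$* is $z\mapsto H_1(A_{-z};k)$, with the maps induced by inclusion. Let $L_n$ be the longest finite bar length of $\widehat f_n$ on $\mathbb R^2$, with $L_n=0$ if no bar has positive length.

## 2 Main theorem

With $U_+=\max(U,0)$, define

$$Q_g(u)=U|u|^2-b|u|^4+g\cdot u,\qquad j(r)=2Ur-4br^3,$$

$$r_*=\sqrt{\frac{U_+}{6b}},\qquad t_c=j(r_*)=\frac{4U_+^{3/2}}{3\sqrt{6b}}.$$

If $|g|\ge t_c$, set $\Psi_s(g)=0$. This covers every $g$ when $s\le0$. If $|g|<t_c$, let $x_1<x_2<x_3$ be the roots of $j(x)+|g|=0$, and set

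$$\Psi_s(g)=(3bx_1^4-Ux_1^2)-(3bx_2^4-Ux_2^2).$$

In particular, $\Psi_s(0)=U_+^2/(4b)$.

**Theorem 2.1** *In the model of Section 1, fix any $\rho>0$, and let $L_n^D$ be the longest finite bar length of $\widehat f_n$ on $D_\rho$. Let $G\sim N(0,\sigma^2I_2)$.*

*(i) There are Borel events $\Omega_n$ with $\Pr(\Omega_n)\to1$ on which the inclusion $D_\rho\subset\mathbb R^2$ induces an isomorphism of the complete $H_1$ persistence modules of $\widehat f_n$, and these modules have zero or one positive bar. In particular, $\Pr(L_n=L_n^D)\to1$.*

*(ii) The length satisfies*

$$n^{2/3}L_n-\Psi_s(G_n)=O_P(n^{-1/6}),\qquad (n^{2/3}L_n,G_n)\Rightarrow(\Psi_s(G),G).$$

*(iii) The probability of a positive bar satisfies*

$$\Pr(L_n>0)\longrightarrow\begin{cases}1-\exp\{-t_c^2/(2\sigma^2)\},&s>0,\\0,&s\le0.\end{cases}$$

This contains Theorem 2.1 of Ren (2026) and the same-sample representation that follows it. There, $\rho$ is taken sufficiently small, and the difference in (ii) is stated to tend to zero in probability.

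## 3 The statistic and its topology

### 3.1 Stability and reduction to a disk

Let $D$ be a closed disk or the plane, and let $f$ be bounded and continuous on $D$. Put

$$L(f;D)=\sup\{c-c':\ c'<c,\ \ H_1(A_c)\to H_1(A_{c'})\text{ is nonzero}\},\tag{3.1}$$

with $\sup\varnothing=0$. In any interval decomposition, the displayed map is nonzero exactly when some bar is alive at both levels. All bars are finite, because $A_c$ is empty or equal to $D$ when $|c|$ is large. Thus $L_n=L(\widehat f_n;\mathbb R^2)$ and $L_n^D=L(\widehat f_n;D_\rho)$.

*Remark.* The proof works with (3.1), which requires no structure theorem, and finds the positive bars explicitly on $\Omega_n$. The description as a longest bar is nevertheless valid for every sample. Each superlevel set is the plane or a compact semianalytic set, and the latter is a finite polyhedron (Łojasiewicz 1964). A persistence module of finite-dimensional spaces is a direct sum of intervals (Crawley-Boevey 2015). Only finitely many bars exceed a given positive length, since each of them meets a fixed finite grid of levels.

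**Lemma 3.1** *For bounded continuous $f,\tilde f$ on $D$, we have $|L(f;D)-L(\tilde f;D)|\le2\sup_D|f-\tilde f|$.*

*Proof* Let $\eta=\sup_D|f-\tilde f|$. If $c-c'>2\eta$, then

$$A_c(f)\subset A_{c-\eta}(\tilde f)\subset A_{c'+\eta}(\tilde f)\subset A_{c'}(f).$$

If the composite is nonzero on $H_1$, so is the middle inclusion. Hence $L(\tilde f;D)\ge L(f;D)-2\eta$. Now exchange $f$ and $\tilde f$. □

Since $\phi_H$ is Lipschitz, $L_n$ and $L_n^D$ are continuous functions of the sample, and hence Borel.

**Lemma 3.2** *Let $f\in C^1(\mathbb R^2)$ and $T>0$, and suppose $\partial_rf(x)\le0$ for $|x|\ge T$. Then $D_T\subset\mathbb R^2$ induces an isomorphism of the modules of $f$.*

*Proof* Sliding each point outside $D_T$ radially to $\partial D_T$ does not decrease $f$. So $A_c\cap D_T$ is a deformation retract of $A_c$ for every $c$. The resulting isomorphisms are induced by inclusions, and therefore commute with the structure maps. □

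### 3.2 Local minima and loops

**Lemma 3.3** *Let $f$ be continuous on a closed disk $D$, with no local minimum in the interior of $D$. Then $H_1(A_c)\to H_1(A_{c'})$ is zero whenever $c'<c$. Thus there is no positive bar, and $L(f;D)=0$.*

*Proof* The space $H_1(A_c)$ is spanned by loops. The set $V=\{x\in D:f(x)>c'\}$ contains $A_c$ and is relatively open in the convex set $D$. Hence a loop in $A_c$ is homotopic in $V$ to an inscribed polygonal loop. The image of that loop is a finite plane graph, whose first homology is spanned by simple closed polygons.

Each such polygon bounds a closed topological disk $P\subset D$. By hypothesis, the minimum of $f$ over $P$ is attained on $\partial P\subset V$. Therefore $P\subset V$, and the polygon is null-homologous in $V\subset A_{c'}$. □

The next lemma is the main geometric step.

**Lemma 3.4 (Ridge lemma)** *Let $f$ be $C^4$ near a closed disk $D$, with $\partial_\omega^4f<0$ on $D$ for every unit vector $\omega$. Suppose $f$ has a local minimum at an interior point $p$, and put*

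$$m=f(p),\qquad S=\min_{|\omega|=1}\ \max\{f(p+r\omega):r\ge0,\ p+r\omega\in D\}.$$

*Then the Hessian of $f$ at $p$ is positive definite, $S>m$, and the module of $f$ on $D$ is the interval module $k_{[-S,-m)}$.*

*Proof* Fix $\omega$ and write $\varphi(r)=f(p+r\omega)$. Then $\varphi'(0)=0$ and $\varphi''(0)\ge0$. If $\varphi''(0)=0$, then for small $r\neq0$,

$$\varphi(r)+\varphi(-r)-2\varphi(0)=\tfrac1{12}\varphi^{(4)}(0)r^4+o(r^4)<0,$$

which contradicts minimality. So $\varphi''(0)>0$, and the Hessian is positive definite.

Let $T_\omega$ be the distance from $p$ to $\partial D$ in direction $\omega$. Since $\varphi''$ is concave, so is

$$\frac{\varphi'(r)}r=\int_0^1\varphi''(tr)\,dt$$

on $[0,T_\omega]$, where the integral gives the value at $r=0$. A concave function that is positive at $0$ has at most one zero in this interval, and is negative after it. Hence there is $r_\omega\in(0,T_\omega]$ such that $\varphi$ strictly increases on $[0,r_\omega]$ and strictly decreases on $[r_\omega,T_\omega]$.

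The ratio $r_\omega/T_\omega$ is the unique maximizer over $t\in[0,1]$ of the jointly continuous function $f(p+tT_\omega\omega)$. It is therefore continuous in $\omega$. Consequently the ridge

$$\Gamma=\{p+r_\omega\omega:|\omega|=1\}$$

is a topological circle, and $S=\min_\Gamma f>m$.

If $c\le m$, unimodality shows that $A_c$ meets each ray from $p$ in a segment containing $p$. So $A_c$ is star-shaped, and $H_1(A_c)=0$.

If $c>m$, then $p\notin A_c$. The homotopy

$$p+r\omega\longmapsto p+\{(1-t)r+tr_\omega\}\omega,\qquad0\le t\le1,$$

does not decrease $f$, so it deformation retracts $A_c$ onto $A_c\cap\Gamma$. For $c>S$, this is a proper subset of a circle; it embeds in a line and has $H_1=0$. For $m<c\le S$, it is all of $\Gamma$. Thus the one class $[\Gamma]$ is a basis of $H_1(A_c)$ at all levels $m<c\le S$, and the module is $k_{[-S,-m)}$. □

### 3.3 The limiting quartic

Writing $\lambda_{\min}$ for the least eigenvalue, direct differentiation gives

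$$\nabla Q_g(u)=g+(2U-4b|u|^2)u,\qquad \lambda_{\min}\big(\nabla^2Q_g(u)\big)=2U-12b|u|^2,\qquad \partial_\omega^4Q_g=-24b.\tag{3.2}$$

**Lemma 3.5** *For every $R>\sqrt3\,r_*$ and every $g$, we have $L(Q_g;D_R)=\Psi_s(g)$. The function $\Psi_s$ is continuous, and it is positive exactly when $|g|<t_c$.*

*Proof* When $U>0$, the function $j$ increases from $0$ to $t_c$ on $[0,r_*]$. It then decreases, and vanishes at $\sqrt3\,r_*$.

Suppose $Q_g$ has an interior local minimum $p$. Its Hessian there is positive definite by Lemma 3.4. So (3.2) gives $U>0$, $|p|<r_*$, and $|g|=j(|p|)<t_c$. By Lemma 3.3, $L(Q_g;D_R)=0$ whenever $|g|\ge t_c$.

Now let $t=|g|<t_c$, and rotate so that $g=(t,0)$. The shape of the odd function $j$ gives

$$-\sqrt3\,r_*\le x_1<-r_*<x_2\le0.$$

By (3.2), $p=(x_2,0)$ is a local minimum. Every ray from $p$ crosses the circle $|u|=|x_1|$, on which $Q_g\ge Q_g(x_1,0)$. On the ray pointing left, the maximum is exactly $Q_g(x_1,0)$, since $\frac{d}{dr}Q_g(-r,0)=j(r)-t$. Lemma 3.4 therefore gives

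$$L(Q_g;D_R)=Q_g(x_1,0)-Q_g(x_2,0)>0.$$

Substituting $t=-j(x_i)$ gives $Q_g(x_i,0)=3bx_i^4-Ux_i^2$, so this length is $\Psi_s(g)$. Finally, Lemma 3.1 shows that $\Psi_s$ is $2R$-Lipschitz. □

## 4 Exterior control and local approximation

Let $w(x)=e^{|x|^2/(4v)}$. With $\beta$ ranging over multi-indices, define

$$K_n=\sqrt n\sum_{|\beta|\le4}\ \sup_{x\in\mathbb R^2}w(x)|\partial^\beta Z_n(x)|+\frac1n\sum_{i=1}^ne^{|X_{ni}|^2/(2\tau)},\qquad \Omega_n=\{K_n\le\log n\}.$$

The suprema may be taken over rational points, so $K_n$ is Borel. Note that $K_n\ge1$.

**Lemma 4.1** *We have $\mathbb EK_n\le C$. Hence $K_n=O_P(1)$ and $\Pr(\Omega_n)\to1$.*

*Proof* The second term of $K_n$ has bounded mean by (P3). For the first, put $\kappa=2H/3$ and $v'=\kappa+\tau=v-H/12$. The square of a derivative of $\phi_H(y)$ is a polynomial times $e^{-|y|^2/H}$. So $|\partial^\gamma\phi_H(y)|^2\le Ce^{-|y|^2/(2\kappa)}$ for $|\gamma|\le6$. The Cauchy–Schwarz inequality gives

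$$\frac{|x|^2}{\kappa+\tau}\le\frac{|x-X|^2}{\kappa}+\frac{|X|^2}{\tau}.$$

Together with (P3), these bounds yield

$$\mathbb E|\partial^\gamma\phi_H(x-X_{n1})|^2\le Ce^{-|x|^2/(2v')}.\tag{4.1}$$

All derivatives of $\phi_H$ are bounded, so differentiation commutes with expectation. Thus $\partial^\gamma Z_n(x)$ is an average of $n$ independent centered variables, and

$$\mathbb E|\partial^\gamma Z_n(x)|\le Cn^{-1/2}e^{-|x|^2/(4v')}.\tag{4.2}$$

Let $\psi=w\,\partial^\beta Z_n$ with $|\beta|\le4$. This function tends to zero at infinity: the part coming from $\bar f_n$ does so by (4.1), and each kernel term does so because $4v>2H$. Integrate $\partial_1\partial_2\psi$ over an axis-parallel square with one corner at $x$, and let its side tend to infinity. This gives

$$\sup_x|\psi(x)|\le\int_{\mathbb R^2}|\partial_1\partial_2\psi|\le C\sum_{|\gamma|\le6}\int_{\mathbb R^2}(1+|y|^2)\,w(y)\,|\partial^\gamma Z_n(y)|\,dy.$$

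By (4.2) and $v'<v$, the right side has mean at most $Cn^{-1/2}$. The last assertions follow from Markov's inequality. □

The rest of this section is deterministic. Fix a constant $B>\max(1,R_0,\sqrt3\,r_*)$ with $c_0B^3>e^{1/(4v)}$, and put

$$R_n=BK_n,\qquad h=n^{-1/6}.$$

**Lemma 4.2** *For all sufficiently large $n$, on $\Omega_n$, we have $\partial_r\widehat f_n(x)<0$ whenever $|x|\ge hR_n$.*

*Proof* For $|x|\ge hR_n$, (P2) and the definition of $K_n$ give

$$w(x)^2\,\partial_r\widehat f_n(x)\le-c_0\min(|x|^3,1)+n^{-1/2}K_nw(x).\tag{4.3}$$

Let $M=\max_i|X_{ni}|$. There are three cases.

If $|x|\le1$, the right side of (4.3) is at most $n^{-1/2}(-c_0B^3K_n^3+e^{1/(4v)}K_n)$, which is negative.

If $1\le|x|\le M$, then $e^{M^2/(2\tau)}\le nK_n$ gives $w(x)\le(nK_n)^{\tau/(2v)}$. On $\Omega_n$, the last term of (4.3) is therefore at most $n^{-3H/(8v)}(\log n)^{3/2}$. This is less than $c_0$ for large $n$.

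If $|x|>M$, then $x\cdot(x-X_{ni})>0$ for every $i$. Each kernel in $\widehat f_n$ then has negative radial derivative at $x$. □

**Lemma 4.3** *We have $\|F_n-Q_{G_n}\|_{C^4(D_{R_n})}\le ChK_n^5$.*

*Proof* Let $E_n$ be $\bar f_n$ minus its degree-four Taylor polynomial. By (P1), $G_n=h^{-3}\nabla Z_n(0)$ and

$$\begin{aligned}F_n(u)-Q_{G_n}(u)={}&\big\{(U_n-U)|u|^2-(b_n-b)|u|^4\big\}+h^{-4}E_n(hu)\\&+h^{-4}\big\{Z_n(hu)-Z_n(0)-h\nabla Z_n(0)\cdot u\big\}.\end{aligned}$$

We bound the three terms in $C^4(D_R)$ for $R\ge1$. The first is at most $Ch^2R^4$ by (P1).

The fifth derivatives of $\bar f_n$ are bounded by the suprema of those of $\phi_H$. Hence $|\partial_\omega^\ell E_n(x)|\le C|x|^{5-\ell}$ for $\ell\le4$, and the second term is at most $ChR^5$.

The third term and its gradient vanish at the origin. Its derivatives of orders $\ell=2,3,4$ are bounded by $Ch^{\ell-4}h^3K_n\le ChK_n$. Its norm is therefore at most $ChK_nR^2$. Now take $R=BK_n$. □

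## 5 Proof of Theorem 2.1

Take $n$ so large that Lemma 4.2 applies and $Bh\log n\le\rho$. On $\Omega_n$, Lemma 4.3 gives

$$\|F_n-Q_{G_n}\|_{C^4(D_{R_n})}\le\delta_n:=Cn^{-1/6}(\log n)^5.\tag{5.1}$$

Assume also that $\delta_n<24b$. For the finitely many remaining $n$, replace $\Omega_n$ by the empty event.

**Localization and the number of bars.** On $\Omega_n$, Lemma 4.2 allows us to apply Lemma 3.2 with $T=\rho$ and with $T=hR_n$. The first choice gives the isomorphism in (i). The second identifies the plane module with the module of $F_n$ on $D_{R_n}$, up to an increasing affine change of levels. In particular,

$$n^{2/3}L_n=L(F_n;D_{R_n})\quad\text{on }\Omega_n.\tag{5.2}$$

By (3.2) and (5.1), $\partial_\omega^4F_n\le-24b+\delta_n<0$ on $D_{R_n}$. By Lemmas 3.3 and 3.4, there is exactly one positive bar if $F_n$ has a local minimum in the interior of $D_{R_n}$, and there is none otherwise. This proves (i).

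**The length limit.** Equation (5.2) and Lemmas 3.1, 3.5, and 4.3 give

$$|n^{2/3}L_n-\Psi_s(G_n)|\le Cn^{-1/6}K_n^5\quad\text{on }\Omega_n.$$

By Lemma 4.1, the difference is $O_P(n^{-1/6})$.

The summands of $G_n=n^{-1/2}\sum_i\nabla\phi_H(-X_{ni})$ are uniformly bounded, and they are centered by (P1). So (P4) and Lindeberg's central limit theorem give $G_n\Rightarrow G$. Since $\Psi_s$ is continuous, (ii) follows from Slutsky's theorem.

**The occurrence limit.** Apply the portmanteau theorem to $n^{2/3}L_n$ and the open set $(0,\infty)$. With Lemma 3.5, it gives

$$\liminf_n\Pr(L_n>0)\ge\Pr(\Psi_s(G)>0)=\Pr(|G|<t_c).$$

Conversely, on $\Omega_n\cap\{L_n>0\}$ the field $F_n$ has an interior local minimum $p\in D_{R_n}$. Its gradient vanishes there, and its Hessian is positive semidefinite. By (3.2) and (5.1),

$$|G_n|\le\big|j(|p|)\big|+\delta_n,\qquad 12b|p|^2\le2U+\delta_n.$$

Hence $|G_n|\le t_n$, where

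$$t_n=\delta_n+\max\Big\{|j(r)|:r\ge0,\ r^2\le r_*^2+\frac{\delta_n}{12b}\Big\}.$$

These numbers are deterministic and tend to $\max_{[0,r_*]}|j|=t_c$. Therefore

$$\limsup_n\Pr(L_n>0)\le\Pr(|G|\le t_c).$$

Both bounds equal $1-\exp\{-t_c^2/(2\sigma^2)\}$, and $t_c=0$ when $s\le0$. This proves (iii). □

## 6 Angular moment designs

The same proof covers Ren's second family. Let $\nu$ be a centrally symmetric Borel probability measure on the unit circle. Assume that it gives every polynomial of degree at most four the same mean as the uniform measure does. Fix $H>0$, $\lambda\ge0$, and $s\in\mathbb R$, and now put

$$v=H+\lambda,\qquad\theta_n=2v+sn^{-1/3},\qquad X_{ni}=\sqrt{\theta_n}\,Y_{ni}+\zeta_{ni}.$$

Within each row, the variables $Y_{ni}\sim\nu$ and $\zeta_{ni}\sim N(0,\lambda I_2)$ are all independent.

**Theorem 6.1** *For this model, with $\nu,H,\lambda,s$ fixed, all conclusions of Theorem 2.1 hold with*

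$$a=\frac{e^{-1}}{8\pi v^3},\qquad b=\frac{e^{-1}}{32\pi v^3},\qquad\sigma^2=\frac{e^{-2v/(Hd)}}{4\pi^2H^4}\Big(\frac\lambda{d^2}+\frac v{d^3}\Big),\qquad d=1+\frac{2\lambda}H.$$

*Proof* Sections 3–5 use only that each row is independent and identically distributed, that $a,b>0$ and $v\ge H$, and that (P1)–(P4) hold. Appendix A.2 verifies these four properties. □

This contains Theorem 6.1 of Ren (2026).

## 7 Interpretation and scope

On $\Omega_n$, a positive bar exists exactly when the estimator has a local minimum in the interior of $D_{hR_n}$. Its length is then the height of the lowest point of the surrounding ridge above that minimum. This description remains valid however close the tilt is to zero or to $t_c$.

The simplification uses four derivatives of the estimator, whereas Ren's deterministic perturbation theorem (Ren 2026, Theorem B.4) measures closeness with two. For a fixed Gaussian kernel, the two extra derivatives need no extra assumption. That perturbation theorem covers fields outside the reach of Lemma 3.4, and it is neither used nor reproved here. The bound in Theorem 2.1(ii) compares two functions of the same sample; no rate is claimed for the convergence in (iii).

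## Appendix A Population calculations

One Gaussian integral serves both models. Let $X\sim N(\mu,\lambda I_2)$ with $\lambda\ge0$, put $d=1+2\lambda/H$, and let

$$W=\nabla\phi_H(-X)=\frac{X}{2\pi H^2}e^{-|X|^2/(2H)}.$$

Completing the square shows that weighting the law of $X$ by $e^{-|X|^2/H}$ gives $d^{-1}e^{-|\mu|^2/(Hd)}$ times the law $N(\mu/d,(\lambda/d)I_2)$. Hence

$$\mathbb E\,WW^\top=\frac{e^{-|\mu|^2/(Hd)}}{4\pi^2H^4}\Big(\frac\lambda{d^2}I_2+\frac{\mu\mu^\top}{d^3}\Big).\tag{A.1}$$

Both sampling laws are centrally symmetric, so the covariance in (P4) equals the second-moment matrix.

### A.1 The Gaussian-difference family

Here $\bar f_n=(\phi_v-\varepsilon_nq\phi_{v_2})/(1-q\varepsilon_n)$ is a smooth function of $r^2=|x|^2$. Differentiating gives

$$\partial_r\bar f_n=-N_n\,re^{-r^2/(2v)}\big(1-\eta_ne^{-\Lambda r^2}\big),\tag{A.2}$$

where

$$N_n=\frac1{2\pi v^2(1-q\varepsilon_n)},\qquad\eta_n=1+\frac{sn^{-1/3}}{\varepsilon_*},\qquad\Lambda=\frac{1-q}{2vv_2}.$$

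The coefficients of $r$ and $r^3$ in (A.2) give

$$U_n=\frac{sN_n}{2\varepsilon_*}=as+O(n^{-1/3}),\qquad b_n=\frac{N_n}4\Big(\eta_n\Lambda+\frac{\eta_n-1}{2v}\Big)=b+O(n^{-1/3}).$$

This is (P1).

Since $1-e^{-\Lambda t}$ is increasing and concave in $t$,

$$1-\eta_ne^{-\Lambda r^2}\ge(1-e^{-\Lambda})\min(r^2,1)-\frac{|s|n^{-1/3}}{\varepsilon_*}.$$

Choose $R_0>0$ with $(1-e^{-\Lambda})R_0^2\ge2|s|/\varepsilon_*$. For large $n$ and $r\ge R_0n^{-1/6}$, the right side is at least half its first term. With (A.2), this proves (P2).

The sampling density is at most $\phi_1/(1-q)$, and $\tau=1+H/4>1$. This gives (P3).

Finally, apply (A.1) with $\mu=0$, once with $\lambda=1$ and once with $\lambda=q$. The covariance is

$$\frac{(H+2)^{-2}-\varepsilon_nq^2(H+2q)^{-2}}{4\pi^2H^2(1-q\varepsilon_n)}\,I_2\longrightarrow\sigma^2I_2.$$

The limit is positive because $q/(H+2q)<1/(H+2)$. This is (P4).

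### A.2 The circular family

Write $\theta=\theta_n$, and take $n$ so large that $v\le\theta\le3v$. For a unit vector $\omega$, let $\mu_\ell=\mathbb E(\omega\cdot Y_{n1})^\ell$. The odd moments vanish, $\mu_2=1/2$, $\mu_4=3/8$, and $0\le\mu_{2\ell+2}\le\mu_{2\ell}$. With $N_\theta=e^{-\theta/(2v)}/(2\pi v)$ and $z=\sqrt\theta\,r/v$,

$$\bar f_n(r\omega)=\mathbb E\,\phi_v(r\omega-\sqrt\theta\,Y_{n1})=N_\theta e^{-r^2/(2v)}\sum_{\ell\ge0}\mu_{2\ell}\frac{z^{2\ell}}{(2\ell)!}.$$

The series begins $1+z^2/4+z^4/64$ for every $\omega$. So the Taylor polynomial has the form in (P1), with

$$U_n=\frac{sN_\theta}{4v^2},\qquad b_n=-N_\theta\Big(\frac1{8v^2}-\frac\theta{8v^3}+\frac{\theta^2}{64v^4}\Big).$$

These expressions are smooth in $\theta$, and they equal $as$ and $b$ at $\theta=2v$. This proves (P1).

Termwise differentiation gives

$$\partial_r\bar f_n(r\omega)=-\frac{N_\theta\,r}ve^{-r^2/(2v)}\sum_{\ell\ge0}\Big(\mu_{2\ell}-\frac\theta v\,\frac{\mu_{2\ell+2}}{2\ell+1}\Big)\frac{z^{2\ell}}{(2\ell)!}.$$

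The term $\ell=0$ equals $-sn^{-1/3}/(2v)$. The term $\ell=1$ is at least $z^2/16\ge r^2/(16v)$. All later terms are nonnegative because $\theta\le3v$. The sum is thus at least $r^2/(32v)$ when $r^2\ge16|s|n^{-1/3}$, which proves (P2).

Property (P3) holds because $|X_{n1}|\le\sqrt{3v}+|\zeta_{n1}|$ and $\tau=\lambda+H/4>\lambda$.

For (P4), condition on $Y_{n1}$, apply (A.1) with $\mu=\sqrt\theta\,Y_{n1}$, and use $\mathbb E\,Y_{n1}Y_{n1}^\top=I_2/2$. The covariance is

$$\frac{e^{-\theta/(Hd)}}{4\pi^2H^4}\Big(\frac\lambda{d^2}+\frac\theta{2d^3}\Big)I_2,$$

which tends to $\sigma^2I_2$ as $\theta\to2v$.
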